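# Activation Compressed Training without an Error Floor: The Convergence Exponent at Every Bit-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation compressed training (ACT) saves memory by back-propagating through quantized activations. The architecture-independent convergence theorem of GACT (Liu et al., 2022) leaves an error floor, because nonlinear operators turn unbiased rounding into biased gradients. We remove this floor for analytic backward passes at every bit-width, including one bit. Our methods use fixed-length codes and one backward pass per step, carried out in complex arithmetic.

Suppose each entry has range $R$ and is stored in $b$ bits, and the backward pass is bounded and holomorphic on a margin of width $r$ around that range. If $2^b\ge 1+3R/(4r)$, our gradient is exactly unbiased and the usual $T^{-1/2}$ rate holds. For all $b\ge1$ and $r>0$, the best dimension-independent convergence exponent equals $e^{-\lambda}$ up to a factor $O(1+\lambda)$, where $\lambda=\pi R/(4r2^b)$. The matching impossibility result allows vector quantization and unlimited computation in the decoder.

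## 1 Introduction

The tensors saved for back-propagation take up much of the memory used to train a neural network. ACT stores them with a few bits per entry. Liu et al. [1] gave an analysis of ACT that does not depend on the architecture. Their main theorem reads

$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{4\Delta}{\eta T}+3\varepsilon_{\rm lin}^2+\eta\beta\sigma^2. \tag{1}
$$

Here $\Delta$ is the initial optimality gap, $\eta$ the step size, $\beta$ the smoothness constant and $\sigma^2$ a variance bound. The quantity $\varepsilon_{\rm lin}$ is the error made by linearizing the backward pass in the saved tensors.

The middle term survives every choice of $\eta$ and $T$, and it reflects a real failure. Let the gradient be $\theta-h^2$ with saved value $h=1/2$, and round $h$ stochastically to $\{0,1\}$. Starting at $\theta_0=1/2$, every iterate has mean $1/2$, so $\mathbb E|\nabla\mathcal L(\theta_t)|^2\ge1/16$ for all $t$.

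Removing the floor at fixed storage is difficult. The compressor does not know which function will be applied to its output. That function may couple a very large number $D$ of entries, so a correction that costs a constant factor per entry is useless.

In this work, we decode each entry to a complex number distributed according to harmonic measure. The mean value property then makes every bounded holomorphic function of the decoded entries unbiased. When there are too few bits for this, we contract the rounding residuals by one common complex factor and undo the contraction with one scalar weight. Our contributions are:

- A $b$-bit compressor that replaces the linearization error in (1) by the error of approximation with holomorphic functions. For many standard architectures this error is zero at one bit (Theorem 1).
- A method with no floor for every bit-width and every positive radius of analyticity, at a rate independent of $D$ (Theorem 2).
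- Nearly matching bounds on the optimal exponent $\alpha$ in the rate $T^{-\alpha}$ (Theorem 3):
$$
\frac{e^{-\lambda}}{2\lambda+4}\le\alpha\le70(\lambda+1)e^{-\lambda},\qquad \lambda=\frac{\pi R}{4r2^b}.
$$

## 2 Related Work

**Activation Compressed Training.** ActNN [2] and AC-GC [3] analyze operators individually, and GACT [1] treats a general computational graph. PRAC [4] develops unbiased subspace compression. Wei et al. [5] prove convergence without a floor when only linear operators are compressed, and identify a second-order bias for nonlinear ones. We compress the nonlinear operators as well.

**Biased Gradients and Debiasing.** Ajalloeian and Stich [6] give the descent bound that we use, and show that its floor is tight for a general biased oracle. ZipML [7] makes polynomials unbiased by storing independent quantizations, so its storage grows with the degree. Multilevel methods [8] call increasingly accurate oracles, which here means longer codes.

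The closest idea to ours is Stefanski's [9]: imaginary Gaussian noise cancels real Gaussian noise inside an entire function. Simulation-extrapolation [10] is a real-valued counterpart, and Dufraiche et al. [11] invert Gaussian noise within private SGD. Together with a quantizer that has Gaussian error, this idea already handles entire functions of restricted growth. Its noise is unbounded, so it gives no exact correction at a finite radius of analyticity.

**Channel Simulation and Analytic Continuation.** Algorithm 1 uses the shifted layered quantizer of Wilson [12] and Hegazy et al. [13]. We apply it to harmonic measure in a conformal chart. The converse in Proposition 1 uses the envelope bound for exact channel simulation [14]. Fractional-power rates for analytic extrapolation, and their exponential decay along a strip, appear in [15, 16]. Those works concern noisy values of a function of one variable. Our lower bound must also rule out every encoder of a high-dimensional input.

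## 3 Formulation

All vector norms are Euclidean, and $\mathrm{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$.

### 3.1 Activation Compressed Training

We use the model of [1]. The objective is $\mathcal L(\theta)=\mathbb E_x\,\ell(x;\theta)$, where $\theta\in\mathbb R^P$ and $x$ is uniform on a finite dataset. Each step draws a fresh $x$. The forward pass produces a *context* $h=h(x;\theta)\in\mathbb R^D$, and the backward pass returns $g(h;\theta)=\nabla_\theta\ell(x;\theta)$.

Side information such as labels, masks and quantization ranges is stored exactly, and we suppress the dependence of $g$ on it. It specifies a closed interval $I_j\ni h_j$ of length $R_j>0$ for each entry. Entry $j$ is stored in exactly $b_j\ge1$ bits. The encoder and decoder share a fresh random seed at each step.

For $I=[p,p+R]$ and $r>0$, define the rectangle
$$
\Omega(I,r)=\{z\in\mathbb C:\ p-r<\operatorname{Re}z<p+R+r,\ |\operatorname{Im}z|<r\}.
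$$
Given radii $r_j$, put $\Omega=\prod_j\Omega(I_j,r_j)$. Our compressor $Q$ takes values in $\Omega$, and the update is
$$
\theta_{t+1}=\theta_t-\eta\operatorname{Re}g(Q(h);\theta_t). \tag{2}
$$

### 3.2 Convergence of ACT

Let $S=\{|\operatorname{Im}\zeta|<\pi/2\}$, $H=\pi R/(2r)$ and $\zeta_0=\pi/2-1/4$. We work in the chart
$$
\psi(\zeta)=p-r+\frac{2r}{\pi}\Big[\operatorname{Log}\big(1+e^{\zeta+\zeta_0}\big)-\operatorname{Log}\big(1+e^{\zeta+\zeta_0-H-\pi}\big)\Big].
$$
By Lemma A, it maps $\overline S$ into $\Omega(I,r)$, and each $h\in I$ has a unique real preimage $\psi^{-1}(h)\in[0,H+\frac12]$. For $0<v<1$, put $d(v)=\operatorname{arsech}v+\operatorname{arsech}(1-v)$.

> **Algorithm 1: Harmonic compression** (independently for each entry)
>
> **Seed:** independent $V$ with density $d(v)/\pi$ on $(0,1)$, $U$ uniform on $[0,1)$, and a uniform sign $\xi$.
>
> **Store:** $m=\lfloor\psi^{-1}(h)/d(V)+U\rfloor$.
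>
> **Decode:** $Q(h)=\psi\big((m-U)d(V)+\operatorname{arsech}V+i\xi\pi/2\big)$.

**Proposition 1.** *If $r\ge\frac34R/(2^b-1)$, Algorithm 1 stores $b$ bits, and*
$$
\mathbb Ef(Q(h))=f(h)
$$
*for all $h\in I$ and all bounded holomorphic $f$ on $\Omega(I,r)$. If $r<\frac12R/(2^b-1)$, no $b$-bit scalar compressor with values in $\Omega(I,r)$ has this property.*

Note that $R/(2^b-1)$ is the grid spacing of the quantizer in [1]. Analyticity within three quarters of one grid spacing is therefore enough.

**Theorem 1.** *Let $r_j\ge\frac34R_j/(2^{b_j}-1)$ for all $j$, and let $g(\cdot;\theta)$ be extended measurably to $\Omega$. Assume:*

**A1.** *$\nabla\mathcal L$ is $\beta$-Lipschitz.*

**A2.** *$\Delta:=\mathcal L(\theta_0)-\inf\mathcal L$ is finite.*

**A3.** *There are bounded holomorphic maps $\hat g_{x\theta}$ on $\Omega$ with $\hat g_{x\theta}(h)=g(h;\theta)$ at $h=h(x;\theta)$, such that $\mathbb E\|\operatorname{Re}[g(Q(h);\theta)-\hat g_{x\theta}(Q(h))]\|\le\varepsilon$ for all $\theta$.*

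**A4.** *$\mathrm{Var}[\operatorname{Re}g(Q(h);\theta)]\le\sigma^2$ for all $\theta$.*

*Then, for $\eta\le1/\beta$, the iteration (2) satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\varepsilon^2+\eta\beta\sigma^2 .
$$
*In particular, if $g(\cdot;\theta)$ is bounded and holomorphic on $\Omega$, the bound holds with $\varepsilon=0$.*

**Remark.** One may always extend $g$ by $g(\operatorname{Re}z;\theta)$ and, if $g$ is differentiable, take $\hat g_{x\theta}$ to be its linearization. Then $\varepsilon$ is the $\varepsilon_{\rm lin}$ of (1) for the real unbiased compressor $\operatorname{Re}Q$.

Our A4 concerns the actual update, whereas [1] bounds the variance of its linearization. Some such change is necessary, because the proof in [1] uses a second moment of the linearization error and its hypotheses bound only the first. For example, take $g=\theta+Kh^3$, $h=0$ and $\theta_0=1$. Let $Q(0)=\pm1$ with probability $1/(20K)$ each, and $0$ otherwise. The linearized variance is zero and $\varepsilon_{\rm lin}=0.1$, but $\mathbb E\theta_t^2\ge\eta^2K/10$ for all $t\ge1$. This violates (1) for large $K$ and $T$.

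A local variant controls the variance and also covers finite smoothness. Use $b_j-1$ bits to select one of $2^{b_j-1}$ equal subintervals of $I_j$. Run Algorithm 1 on that subinterval with the remaining bit, taking $r$ to be $3/4$ of its length. Put $\delta_j=4R_j2^{-b_j}$, and fix $x$ and $\theta$.

**Proposition 2.** *The local variant has the following properties.*

*(i) Let $0<q<1$. If $g$ is holomorphic with $\|g\|\le M$ on the polydisc $\{|z_j-h_j|<\delta_j/q\text{ for all }j\}$, then $\mathbb Eg(Q(h))=g(h)$ and $\|g(Q(h))-g(h)\|\le2qM$.*

*(ii) Let $g\in C^s(\mathbb R^D)$ have $s$-th derivatives along unit vectors bounded by $M_s$, where $1\le s\le2k$. The real-valued estimator*
$$
g_k=\sum_{l=0}^{k-1}(-1)^l\binom{k}{l+1}\,g\big(\operatorname{Re}Q(h)+\sqrt l\operatorname{Im}Q(h)\big)
$$
*has bias at most $2^kM_s\big(k\sum_j\delta_j^2\big)^{s/2}/s!$.*

Part (i) bounds the compression variance by $4q^2M^2$, with no factor of $D$. For part (ii), write $v=\sum_j\delta_j^2$. The floor in [1] is $O(v^2)$. By Lemma C, using $g_k$ makes it $O(v^s)$, at the cost of $\lceil s/2\rceil$ real backward passes on the same stored bits.

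### 3.3 Operators Covered

A backward pass forms sums and products of local derivatives. These derivatives are polynomials in the saved tensors for:

- linear layers, convolutions, and matrix or entrywise products;
- softmax, tanh and sigmoid, with the output saved;
- layer, batch and RMS normalization, with the input, mean and inverse standard deviation saved.

They are entire functions for exact GELU, and for log-softmax with its output saved. ReLU and max pooling enter only through masks and indices, which we count as side information.

For any network built from these operators, $g$ is entire, so **$\varepsilon=0$ even at one bit per entry**. Other operators have a finite radius. For example, the derivatives of SiLU and softplus have poles at $\pm i\pi$.

## 4 Adapting to the Compression Rate

When the radius is small compared with the grid spacing, Proposition 1 rules out a universally unbiased scalar compressor. We now show that the floor can still be removed, and determine the cost in convergence speed.

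### 4.1 Convergence at Every Bit-Width

**Assumption B.** For all $x$ and $\theta$, the map $g(\cdot;\theta)$ is holomorphic on $\Omega$ with $\|g\|\le M$, and $\pi R_j/(4r_j2^{b_j})\le\lambda$ for all $j$.

Set
$$
\kappa=2\lambda+\tfrac14,\qquad a=\tanh(\kappa/4),\qquad\tau=e^{-\kappa}/5,\qquad c_m=(m+\tfrac12)\kappa .
$$
For real $c$, the map $\varphi_c(\zeta)=\tanh((\zeta-c)/2)$ takes $S$ conformally onto the unit disc. The harmonic measure $\omega_c$ on $\partial S$ has density $p_c(y)=\operatorname{sech}(\operatorname{Re}y-c)/(2\pi)$ with respect to length. The Poisson kernel of the disc is $K_v(z)=(1-|v|^2)/|z-v|^2$.

> **Algorithm 2: Compression with extrapolation** (parameter $k\ge0$)
>
> **Seed:** one $w$ uniform on the circle $|w|=\tau$, common to all entries. For each entry $j$, independent codewords $Y_m\sim\omega_{c_m}$, $0\le m<2^{b_j}$.
>
> **Store** (independently for each $j$): Let $u=\psi_j^{-1}(h_j)$. Let $m$ index a center nearest to $u$, and let $m'$ be an adjacent valid index. Put $v=\varphi_{c_m}(u)$ and $q(y)=K_{wv}(\varphi_{c_m}(y))$. Store $m'$ with probability
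> $$\frac{p_{c_m}(Y_{m'})}{p_{c_{m'}}(Y_{m'})}\,\big(q(Y_{m'})-q(Y_m)\big)_+,$$
> and store $m$ otherwise.
>
> **Decode:** $Z_j=\psi_j(Y_{\text{stored index}})$.
>
> **Update:** $\theta\leftarrow\theta-\eta\operatorname{Re}\big[(1+w^{-1}+\dots+w^{-k})\,g(Z;\theta)\big]$.

The factor $w$ moves every entry so close to its center that $2^{b_j}$ codewords reproduce its harmonic measure exactly. The weight then extrapolates to $w=1$. All entries share $w$, so the cost of extrapolation does not grow with $D$. Increasing $k$ changes neither the storage nor the number of backward passes.

**Theorem 2.** *Under A1, A2 and B, Algorithm 2 with $\eta\le1/\beta$ satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\frac{M^2a^{2k+2}}{1-a^2}+2\eta\beta M^2\tau^{-2k}.
$$
*With $k=\big\lfloor\ln T/(2\ln\frac1\tau+4\ln\frac1a)\big\rfloor$ and $\eta=\tau^k/(\beta\sqrt T)$, the right side is at most*
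$$
(2\beta\Delta+4e^\lambda M^2)\;T^{-e^{-\lambda}/(2\lambda+4)} .
$$

### 4.2 The Optimal Exponent

Fix $b$, $R$ and $r$. Let $\mathcal F$ be the class of problems without side information, with arbitrary $D$ and $P$, such that:

- contexts lie in $[0,R]^D$;
- $\beta\le1$ and $\Delta\le1$;
- $g(\cdot;\theta)$ is holomorphic with norm at most $1$ on $\Omega([0,R],r)^D$.

A *$b$-bit method* knows $g$, $\theta_0$ and $T$, and has unlimited computation and memory. Its only access to the data is one string $E(h)\in\{0,1\}^{bD}$ per step. It selects the encoder $E$, using everything it knows, from a menu of at most $2^{2^{bD}}$ arbitrary maps. The menu may depend on the seed and on $t,T,D,P$, but not on $g$ or the data.

This model includes vector quantizers and adaptive bit allocation. Some restriction on the menu is needed, since an encoder that knew $g$ could run the uncompressed backward pass itself.

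Let $\alpha$ be the supremum of all $\gamma\in[0,\frac12]$ for which some $b$-bit method achieves
$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le C(\gamma,b,R,r)\,T^{-\gamma}
$$
for every $T$ and every problem in $\mathcal F$. The cap $\frac12$ is the usual SGD exponent.

**Theorem 3.** *Let $\lambda=\pi R/(4r2^b)$.*

*(i) For all $b\ge1$ and $R,r>0$,*
$$
\frac{e^{-\lambda}}{2\lambda+4}\le\alpha\le70(\lambda+1)e^{-\lambda}.
$$

*(ii) If $2^b\ge1+3R/(4r)$, then $\alpha=\frac12$. If $2^b\le R/(10r)$, then $\alpha<\frac14$.*

*(iii) Let $\lambda\ge6$, and suppose each menu has one element. There are $c_b,C_b>0$, depending only on $b$, such that for every $T$ and every $D\ge C_b\ln(2T)$, some problem in $\mathcal F$ with $D$ entries has*
$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge c_b\,T^{-C_be^{-\lambda}}.
$$

Thus $\log_2(1+R/r)+O(1)$ bits per entry are necessary and sufficient for the SGD rate with dimension-independent constants. Below this threshold, removing one bit roughly squares the exponent, and the constant $\pi/4$ in $\lambda$ is sharp. The hard problems in (i) have $D=\Theta(\log T)$. Part (iii) shows that, for problem-independent encoders, the obstruction persists in all larger dimensions.

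## 5 Conclusion

For analytic backward passes, ACT needs no error floor at any bit-width. The bit-width determines the convergence exponent instead, and we have found that exponent up to a factor polynomial in $\lambda$. Closing this factor remains open.

The results are theoretical and assume exact arithmetic and ideal shared randomness. A complex backward pass costs a constant factor more in arithmetic and transient buffers. The constants $\sigma$ and $M$ depend on the network and can be large at very low bit-widths.

## Appendix A: Proof of Theorems

### A.1 Preliminaries

**Lemma A (Chart).** *The map $\psi$ is holomorphic near $\overline S$, maps $\overline S$ into $\Omega(I,r)$, commutes with conjugation, and is strictly increasing on $\mathbb R$. Moreover, $I\subset\psi([0,H+\frac12])$.*

*Proof.* Put $z=e^{\zeta+\zeta_0}$ and $\epsilon=e^{-H-\pi}$. On $\overline S$ we have $\operatorname{Re}z\ge0$ and $z\ne0$, so both principal logarithms are holomorphic there. Expanding squared moduli gives
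$$
|1+\epsilon z|<|1+z|<\epsilon^{-1}|1+\epsilon z|.
$$
Hence $p-r<\operatorname{Re}\psi<p+R+r$. The arguments of $1+z$ and $1+\epsilon z$ lie in $(-\pi/2,\pi/2)$ and have the same sign, so $|\operatorname{Im}\psi|<r$.

Conjugation symmetry is immediate. Monotonicity holds because $(1+z)/(1+\epsilon z)$ increases for $z>0$.

Since $1+e^{\zeta_0}<4.75<e^{\pi/2}$, we have $\psi(0)<p$. For real $u$, substitution gives $\psi(u)+\psi(H+\frac12-u)=2p+R$. Therefore $\psi(H+\frac12)>p+R$. ∎

**Lemma B (Poisson formula).** *Let $f$ be bounded and continuous on $\overline S$ and holomorphic on $S$. For $c\in\mathbb R$ and $|v|<1$,*
$$
\int f(y)\,K_v(\varphi_c(y))\,d\omega_c(y)=f(\varphi_c^{-1}(v)).
$$

*Proof.* On $\partial S$ we have $|\varphi_c'(y)|=\operatorname{sech}(\operatorname{Re}y-c)$. So $\varphi_c$ carries $\omega_c$ to the uniform law on the circle. The function $f\circ\varphi_c^{-1}$ is bounded and holomorphic on the disc, and continuous at every boundary point other than $\pm1$. Apply the Poisson formula to its dilations and use dominated convergence. ∎

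**Lemma C (Biased SGD [6]).** *Assume A1, A2 and $\eta\le1/\beta$. Suppose that, given the past, each gradient estimate has bias of norm at most $\varepsilon$ and variance at most $\sigma^2$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Delta}{\eta T}+\varepsilon^2+\eta\beta\sigma^2.
$$

*Proof.* Let $G=\nabla\mathcal L(\theta_t)$ and let $e$ be the bias. By smoothness, the conditional expected change in $\mathcal L$ is at most
$$
-\eta\langle G,G+e\rangle+\tfrac{\beta\eta^2}2\big(\|G+e\|^2+\sigma^2\big)\le-\tfrac\eta2\|G\|^2+\tfrac\eta2\|e\|^2+\tfrac{\beta\eta^2}2\sigma^2 .
$$
Take expectations and sum over $t$. ∎

### A.2 Proposition 1: The Harmonic Compressor

Write $n=2^b$ and $u=\psi^{-1}(h)$. Since $\int_0^1\operatorname{arsech}v\,dv=\pi/2$, the function $d/\pi$ is a probability density.

**Storage.** Let $x=\operatorname{arsech}v$ and $y=\operatorname{arsech}(1-v)$. The identity $\operatorname{sech}x+\operatorname{sech}y=1$ gives $(\cosh x-1)(\cosh y-1)=1$. Equivalently, $2\sinh\frac x2\sinh\frac y2=1$, so
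$$
\cosh\tfrac{x+y}2=1+\cosh\tfrac{x-y}2\ge2.
$$
Thus $d(v)\ge2\operatorname{arcosh}2>2.6$. On the other hand,
$$
0\le u\le H+\tfrac12\le\tfrac{2\pi}3(n-1)+\tfrac12<2.6(n-1).
$$
Hence $m\in\{0,\dots,n-1\}$.

**Unbiasedness.** Put $X=(m-U)d(V)+\operatorname{arsech}V-u$. Given $V$, the fractional part of $u/d(V)+U$ is uniform. So $X$ is uniform on $(-\operatorname{arsech}(1-V),\operatorname{arsech}V]$. Its unconditional density at $x>0$ is
$$
\int_0^1\frac{d(v)}\pi\cdot\frac{\mathbf 1[\operatorname{arsech}v\ge x]}{d(v)}\,dv=\frac{\operatorname{sech}x}\pi .
$$
The substitution $v\mapsto1-v$ gives the same formula for $x<0$. Therefore $Q(h)=\psi(Y)$ with $Y\sim\omega_u$. Apply Lemma B to $f\circ\psi$ with $c=u$ and $v=0$.

**Converse.** Translate and rescale so that $I=[0,H]$ and $\Omega(I,r)\subset S$. Suppose $Q$ has the stated property. Let $Z_1,\dots,Z_n$ be its codewords, which depend only on the seed.

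For $u\in I$, consider the probability density $\mathbb EK_{\varphi_0(Q(u))}$ on the circle. For $l\ge0$, its $l$-th moment is $\mathbb E\varphi_0(Q(u))^l=\varphi_0(u)^l$. A real density is determined by these moments, so it equals $K_{\varphi_0(u)}$ almost everywhere.

This density is also bounded by $\sum_m\mathbb EK_{\varphi_0(Z_m)}$, which has mass $n$ and does not depend on $u$. Under $\varphi_0$, the density $K_{\varphi_0(u)}$ corresponds to the harmonic measure $\omega_u$. Taking a supremum over a countable dense set of $u$ gives
$$
n\ge\frac1\pi\int_{\mathbb R}\sup_{0\le u\le H}\operatorname{sech}(x-u)\,dx=1+\frac H\pi=1+\frac R{2r}.
$$
Thus $r\ge\frac12R/(n-1)$. ∎

### A.3 Theorem 1: Convergence of ACT

Fix $x$ and $\theta$. The entries of $Q(h)$ are independent and $\hat g_{x\theta}$ is bounded. Applying Proposition 1 to one coordinate at a time gives $\mathbb E_Q\hat g_{x\theta}(Q(h))=g(h;\theta)$.

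Averaging over $x$ and using A3, the estimate in (2) has bias at most $\varepsilon$. Lemma C and A4 give the bound. For the last assertion, take $\hat g_{x\theta}=g(\cdot;\theta)$. ∎

### A.4 Proposition 2: Variance and Finite Smoothness

The selected subinterval has length $\delta_j/2$ and its margin is $3\delta_j/8$. Every point of its rectangle is therefore within $\frac{\sqrt{58}}8\delta_j<\delta_j$ of $h_j$.

(i) The product of the rectangles lies in the polydisc, so unbiasedness follows as in A.3. The map
$$
z\mapsto g\big(h+z(Q(h)-h)/q\big)-g(h)
$$
is holomorphic on the unit disc, vanishes at $0$, and has norm at most $2M$. Apply the Schwarz lemma at $z=q$.

(ii) Let $G$ be the Taylor polynomial of $g$ at $h$ of degree $s-1$. The law of $Q(h)$ is invariant under conjugation. Hence $\mathbb EG(\operatorname{Re}Q+z\operatorname{Im}Q)$ is an even polynomial in $z$. Write it as $F(z^2)$, where $\deg F\le k-1$.

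Taking $z=i$ gives $F(-1)=\mathbb EG(Q(h))=g(h)$. The $k$-th finite difference of $F$ vanishes, so
$$
F(-1)=\sum_{l=0}^{k-1}(-1)^l\binom k{l+1}F(l).
$$
Thus the estimator applied to $G$ has mean $g(h)$. Each evaluation point is within $(k\sum_j\delta_j^2)^{1/2}$ of $h$, and the absolute weights sum to less than $2^k$. Taylor's remainder bound for $g-G$ finishes the proof. ∎

### A.5 Theorem 2: Convergence at Every Bit-Width

**The encoder is well defined.** For an entry with $n=2^{b_j}\ge2$,
$$
0\le u\le H_j+\tfrac12\le2\lambda n+\tfrac12\le n\kappa.
$$
So $|u-c_m|\le\kappa/2$ and $|v|\le a$. Since $|wv|\le\tau$, the function $q$ takes values in $\big[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}\big]$. Its oscillation is at most $4\tau/(1-\tau^2)\le5\tau=e^{-\kappa}$.

Also $p_{c_m}/p_{c_{m'}}\le e^\kappa$, because $\ln\cosh$ is 1-Lipschitz. The switching probability is therefore at most $1$.

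**The law of the selected codeword.** Condition on $h$ and $w$, and write $p=p_{c_m}$. The event that $Y_m=y$, $Y_{m'}=y'$ and a switch occurs has density $p(y)p(y')(q(y')-q(y))_+$. The selected codeword thus has density
$$
p(y)+p(y)\int p(y')\Big[(q(y)-q(y'))_+-(q(y')-q(y))_+\Big]dy'=p(y)q(y),
$$
where we used $\int pq=1$.

**Bias.** Let $c^{(j)}$ and $v_j$ be the center and residual of entry $j$. For $|z|<1/a$, define
$$
F(z)=g\Big(\big(\psi_j(\varphi_{c^{(j)}}^{-1}(zv_j))\big)_{j=1}^D;\theta\Big)=\sum_{l\ge0}F_lz^l .
$$
This map is holomorphic, has norm at most $M$, and satisfies $F(1)=g(h;\theta)$.

Given $x$ and $w$, the entries $Z_j$ are independent. Lemma B, applied in each coordinate, gives $\mathbb E[g(Z;\theta)\mid x,w]=F(w)$. Put $W=\sum_{l=0}^kw^{-l}$. Averaging over the circle,
$$
\mathbb E[W\,g(Z;\theta)\mid x]=\sum_{l=0}^kF_l .
$$
Parseval's identity on circles of radius approaching $1/a$ gives $\sum_l\|F_l\|^2a^{-2l}\le M^2$. By Cauchy–Schwarz,
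$$
\Big\|\sum_{l>k}F_l\Big\|^2\le\frac{M^2a^{2k+2}}{1-a^2}.
$$
Taking real parts and averaging over $x$ does not increase this bound on the squared bias.

**Variance.** The second moment of the estimate is at most
$$
M^2\,\mathbb E|W|^2=M^2\sum_{l=0}^k\tau^{-2l}\le2M^2\tau^{-2k}.
$$
Lemma C now gives the first claim.

**Choice of parameters.** Put $A=\ln(1/a)$, $B=\ln(1/\tau)$ and $\gamma=A/(B+2A)$. The chosen $k$ satisfies
$$
\tau^{-k}T^{-1/2}\le T^{-\gamma},\qquad a^{2k+2}\le T^{-\gamma}.
$$
The bound is thus at most $\big(2\beta\Delta+(2+\cosh^2(\kappa/4))M^2\big)T^{-\gamma}$. Here $2+\cosh^2(\kappa/4)\le2+e^{\lambda+1/8}\le4e^\lambda$.

Finally, $A=\ln\coth(\kappa/4)\ge2e^{-\kappa/2}$, and $\gamma$ increases with $A$. Therefore
$$
\gamma\ge\frac{2e^{-\kappa/2}}{\kappa+\ln5+4}\ge\frac{0.88\,e^{-\lambda}}{\lambda+3}\ge\frac{e^{-\lambda}}{2\lambda+4}.
$$
This proves the second claim. ∎

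### A.6 Theorem 3: The Optimal Exponent

We use two classical results.

**Row-valued Pick theorem [17].** Let $z_1,\dots,z_m$ be distinct points of the unit disc, and let $W_1,\dots,W_m$ be row vectors. A holomorphic $F$ on the disc with $\|F\|\le1$ and $F(z_j)=W_j$ exists if and only if the matrix $\big[(1-W_jW_l^*)/(1-z_j\bar z_l)\big]_{j,l}$ is positive semidefinite.

**Sampling without replacement [19].** If $X$ is the mean of $K$ samples drawn without replacement from a population in $[0,1]$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/(8K)}$. Consequently, the expected maximum of $N$ such centered variables is at most $\sqrt{\ln N/(2K)}$, whatever their dependence.

The next lemma allows a bounded holomorphic function to take nearly arbitrary values on a grid. Its squaring step is the Drury–Varopoulos device from interpolation theory [18].

**Lemma D.** *Let $m\ge2$ and $y_j=jR/(m-1)$ for $0\le j<m$. Put*
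$$
\lambda'=\frac{\pi R}{4r(m-1)},\qquad\rho=\frac4{e^{\lambda'}-1},
$$
*and suppose $\rho<1$. There are holomorphic functions $f_0,\dots,f_{m-1}$ on $|\operatorname{Im}z|<r$, real on $\mathbb R$, with*
$$
f_j(y_l)=(1-\rho)\mathbf 1[j=l],\qquad\sum_j|f_j(z)|\le1 .
$$

*Proof.* The map $z\mapsto\tanh(\pi z/(4r))$ takes the strip onto the disc and takes $y_j$ to $z_j=\tanh(j\lambda')$. We have
$$
\frac1{1-z_jz_l}=\cosh(j\lambda')\,\Gamma_{jl}\,\cosh(l\lambda'),\qquad\Gamma_{jl}=\operatorname{sech}((j-l)\lambda').
$$
The matrix $\Gamma$ has unit diagonal. Its off-diagonal row sums are at most $4\sum_{j\ge1}e^{-j\lambda'}=\rho$, so $\Gamma-(1-\rho)\mathrm{Id}\succeq0$.

Up to a diagonal congruence, this is the Pick matrix for $W_j=\sqrt{1-\rho}\,e_j^\top$. Let $F$ be the resulting interpolant, and set $f_j(z)=F_j(\tanh(\pi z/(4r)))^2$. Both displayed properties hold. Replacing $f_j(z)$ by $\frac12\big(f_j(z)+\overline{f_j(\bar z)}\big)$ preserves them and makes $f_j$ real on $\mathbb R$. ∎

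**Proof of (i).** Once the encoder's coins are included in the seed, Algorithm 2 is a $b$-bit method with one-element menus. Theorem 2 gives the lower bound on $\alpha$.

The claimed upper bound exceeds $1$ for $\lambda<6$, so assume $\lambda\ge6$. Put $n=2^b$ and $m=\lfloor n(1+1/\lambda)\rfloor+1$. Then $\lambda'=\lambda n/(m-1)\ge\lambda-1\ge5$, and
$$
\ln\frac mn\ge\frac1{\lambda+1},\qquad\ln\frac1{1-\rho}\le\frac4{e^{\lambda'}-5}\le4.2\,e^{-\lambda'} . \tag{3}
$$

*The hard problems.* Given $T$, let $P$ be the power of $m$ in $[4T,4mT)$, and let
$$
D=\left\lceil\frac{\ln(64mT^3)}{\ln(m/n)}\right\rceil .
$$
Then $P$ divides $m^D$, and $P(n/m)^D\le1/(16T^2)$.

Let $\chi$ be a uniformly random coloring of the grid $\{y_0,\dots,y_{m-1}\}^D$ with $P$ classes of equal size. Let $J$ be an independent uniform color. Define the $\mathbb C^P$-valued map
$$
\Psi(z)=\frac12\sum_{j_1,\dots,j_D}e_{\chi(y_{j_1},\dots,y_{j_D})}\prod_{l=1}^Df_{j_l}(z_l).
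$$
By Lemma D, $\|\Psi\|\le\frac12$ on the product of strips. At a grid point $x$, we have $\Psi(x)=Ae_{\chi(x)}$ with $A=\frac12(1-\rho)^D$.

Take the dataset to be $\chi^{-1}(J)$, with $h(x;\theta)=x$, $\theta_0=0$ and
$$
\ell(x;\theta)=\phi(\theta)-\langle\theta,\Psi(x)\rangle,\qquad\phi(\theta)=\tfrac12\sqrt{1+\|\theta\|^2}.
$$
Then $g(z;\theta)=\nabla\phi(\theta)-\Psi(z)$ has norm at most $1$ and does not depend on $J$. Moreover, $\mathcal L\ge0$, $\mathcal L(0)=\frac12$, and $\nabla\mathcal L=\nabla\phi-Ae_J$ is $\frac12$-Lipschitz. So the problem belongs to $\mathcal F$.

*The codes reveal little about $J$.* Let $\mu$ be uniform on the grid and $\mu_J$ uniform on the dataset. Fix the seed and a step.

For an encoder $E$ and a set $C$ of codes, $\mu_J(E^{-1}C)$ is the mean of $m^D/P$ samples drawn without replacement. Its expectation is $\mu(E^{-1}C)$. There are at most $2^{n^D}\cdot2^{n^D}$ pairs $(E,C)$, and this collection is independent of $(\chi,J)$. Hence
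$$
\mathbb E_{\chi,J}\max_{E\in\text{menu}}\mathrm{TV}(E_*\mu_J,E_*\mu)\le\sqrt{P(n/m)^D}\le\frac1{4T}, \tag{4}
$$
where $E_*$ denotes the induced law of the code.

Consider a reference run with the same $g$ and seed, whose data are drawn from $\mu$. As long as the two runs have received identical codes, they choose the same encoder. Couple their next codes maximally at each step. By (4), the runs coincide with probability at least $3/4$, averaged over the seed, $\chi$ and $J$.

*The error.* The reference run is independent of $J$. The open balls of radius $A/\sqrt2$ around $Ae_1,\dots,Ae_P$ are disjoint. So the probability that one of its $T$ iterates satisfies $\|\nabla\phi(\theta_t)-Ae_J\|<A/\sqrt2$ is at most $T/P\le1/4$.

With probability at least $1/2$, every iterate of the actual run therefore has $\|\nabla\mathcal L(\theta_t)\|^2\ge A^2/2$. For some fixed $(\chi,J)$, it follows that
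$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge\mathbb E\min_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{(1-\rho)^{2D}}{16}. \tag{5}
$$
As $T\to\infty$, we have $D=3\ln T/\ln(m/n)+O(1)$. By (3) and (5),
$$
\alpha\le\frac{6\ln\frac1{1-\rho}}{\ln(m/n)}\le25.2\,e\,(\lambda+1)e^{-\lambda}\le70(\lambda+1)e^{-\lambda}.
$$

**Proof of (ii).** In the first case, apply Theorem 1 with $\varepsilon=0$, $\sigma=1$ and $\eta=T^{-1/2}$. The error is at most $3T^{-1/2}$. In the second case $\lambda\ge5\pi/2$, and the upper bound in (i) is below $1/4$.

**Proof of (iii).** We hide the construction in a random subset of the coordinates, in the spirit of [20]. Take $m=n+1$, so that $\lambda'=\lambda$. Let $P$ again be the power of $m$ in $[4T,4mT)$, and put
$$
s=\ln(2n^2)>1,\qquad D_0=\lceil2ms\ln(64mT^3)\rceil.
$$
For $D\ge D_0$, choose a uniform subset $\mathcal S$ of $D_0$ coordinates. Build $\chi$ and $\Psi$ on those coordinates. The dataset consists of all points $x$ of the $D$-dimensional grid with $\chi(x_{\mathcal S})=J$. We need only replace (4).

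Fix the encoder. Draw $x\sim\mu$, and draw $x'$ uniformly from the grid points with the same code. Let $N$ be their Hamming distance. The reciprocal cell sizes, summed over all grid points, total at most $n^D$. Therefore
$$
\mathbb Ee^{-sN}\le\Big(\frac nm\big(1+ne^{-s}\big)\Big)^D=\Big(1-\frac1{2m}\Big)^D .
$$
Since $D_0/(sD)\le1$, Jensen's inequality gives
$$
\Pr[x_{\mathcal S}=x'_{\mathcal S}]\le\mathbb Ee^{-ND_0/D}\le\big(\mathbb Ee^{-sN}\big)^{D_0/(sD)}\le e^{-D_0/(2ms)}\le\frac1{64mT^3}.
$$

Given $\mathcal S$ and a code, let $\nu$ be the conditional law of $x_{\mathcal S}$ under $\mu$. The likelihood ratio of that code under $\mu_J$ versus $\mu$ is $P\sum_y\nu(y)\mathbf 1[\chi(y)=J]$. Over the random coloring, it has mean $1$. Its variance is at most $P\sum_y\nu(y)^2$, because the indicators are negatively correlated. Cauchy–Schwarz yields
$$
\mathbb E\,\mathrm{TV}(E_*\mu_J,E_*\mu)\le\tfrac12\sqrt{P\Pr[x_{\mathcal S}=x'_{\mathcal S}]}\le\frac1{8T}.
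$$

The coupling argument now gives (5) with $D_0$ in place of $D$. Finally, $D_0=O_b(\ln(2T))$ and $\ln\frac1{1-\rho}\le4.2\,e^{-\lambda}$, which proves (iii). ∎
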